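# Globally Optimal Multitask Policy Search from Few Trajectories per Task under One-Step Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask policy search writes the parameters of each task as a shared $d\times k$ basis times a task-specific vector. Known guarantees for this model stop at stationary points or at a single block of variables. We give a polynomial-time distributed algorithm that approaches the globally optimal return with a number of trajectories per task independent of $d$. The tasks are finite-horizon decision processes with unrelated dynamics, whose optimal policy parameters lie in a common subspace. We assume one-step curvature and fourth-moment bounds on a ball of policies. We need no resets, no density-ratio coverage, and no closure of the policy class under improvement. If the Fisher information is also bounded below, then $\tilde O(d+k/\epsilon)$ tasks with $\tilde O(k/\epsilon)$ trajectories each yield a basis with at most $k$ columns and expected suboptimality $\epsilon$. Here $\tilde O$ hides logarithms and a polynomial in the horizon and the constants of the assumptions. Without the Fisher bound, a larger basis still gives a polynomial guarantee.

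## 1 Introduction

Policy search in reinforcement learning (RL) needs many trajectories when the policy has many parameters. Multitask RL tries to lower this cost by restricting all policies to a learnt low-dimensional subspace [2, 3]. Tutunov, Kim and Bou-Ammar [1] cast this model as variational inference and proposed a distributed Newton solver for it. Their convergence statement concerns the shared factor, with all other variables frozen and under strong convexity. It leaves open the question that motivates the model: can shared policy parameters deliver near-optimal behaviour from fewer trajectories than one task would need alone?

Two lines of theory come close. The first learns a shared subspace from supervised data. Few samples per task suffice when the covariates are isotropic [4, 5]. The methods of [6, 7] allow task-specific covariances but use order $d$ samples per task, and [8] treats convex losses. In all of these, the data distribution does not depend on the learner. The second line treats RL, but places the shared structure on the transitions or on a Bellman-closed class of value functions [9, 10]. Neither line covers tasks that share only their optimal policies.

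That setting has three obstacles. First, the factorisation is non-convex. Second, the return is non-concave even when the subspace is known, and a class that merely contains an optimal policy can require exponentially many trajectories [11]. General policy-gradient guarantees therefore assume that intermediate value functions are representable and that a coverage coefficient is bounded [12]. Finally, the gradients of different tasks need not lie near the shared subspace, because each task has its own curvature.

In this paper we overcome these obstacles, under one-step curvature and fourth-moment conditions, in two steps. First, we show that if each time step has its own parameters, then every suboptimal policy has a step at which moving straight towards the optimum improves the return at a polynomial rate (Theorem 1). The bound involves only the policy's own trajectory distribution. Second, we let each task search within the current basis and report the part of its gradient that the basis misses. The leading directions of these reports extend the basis. This gives the guarantees in the abstract (Theorem 2). To our knowledge, they are the first global guarantees for this model with a per-task cost independent of $d$.

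The first step builds on Bhandari and Russo [13], who rule out suboptimal stationary points for non-stationary policy classes. The quadratic backward recursion that makes this quantitative is due to Chen, Hu and Zhao [14]. We run it in the on-policy Fisher norm and along a single direction, so that it survives restriction to a subspace. Fourth-moment conditions [15] and KL regularisation [16] have been used before to control errors when the optimal value function is linear. The second step borrows greedy rank growth from [17], independent replicas from [5], and eigenvalue truncation from [18].

## 2 Background

A task is a Markov decision process with horizon $H$. At step $h$ the agent observes a state $x_h$, takes an action $a_h$ and receives a reward $r_h$. A trajectory $\tau$ has total reward $\mathfrak R(\tau)=\sum_h r_h$. The agent can only run complete episodes from the initial distribution.

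**Policy search** uses a known prior policy $\pi_0$, known features $\phi_h(x,a)\in\mathbb R^d$, and parameters $\theta=(\theta_1,\dots,\theta_H)$:

$$\pi_{\theta_h}(a\mid x)\propto\pi_0(a\mid x)\exp\langle\theta_h,\phi_h(x,a)\rangle .$$

This includes softmax policies and the Gaussian policies $\mathcal N(\Phi_h(x)\theta_h,I)$. We write $p_\theta$ for the trajectory law, $\mathbb E_\theta$ for its expectation, and $\psi_h=\nabla_{\theta_h}\log\pi_{\theta_h}(a_h\mid x_h)$ for the score. We search the set $\mathcal B=\{\theta:\|\theta_h\|\le B\text{ for all }h\}$, where $B\ge1$.

Viewed **as variational inference** at temperature $\alpha\ge0$, policy search minimises

$$f(\theta)=\mathbb E_\theta\,c_\theta(\tau),\qquad c_\theta(\tau)=-\mathfrak R(\tau)+\alpha\log\frac{p_\theta(\tau)}{p_0(\tau)} .$$

For $\alpha=1$, $-f$ is the evidence lower bound of [1] with the prior held fixed. The case $\alpha=0$ is ordinary policy search.

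Our benchmark is not restricted to the parametric class. Fix a set $\mathcal U$ of action distributions that contains every $\pi_{\theta_h}(\cdot\mid x)$, such as all distributions or all unit-covariance Gaussians. Put $V^\star_{H+1}=0$ and

$$Q_h^\star(x,a)=\mathbb E[-r_h+V^\star_{h+1}(x_{h+1})\mid x_h=x,\,a_h=a],$$

$$V_h^\star(x)=\min_{q\in\mathcal U}\big\{\mathbb E_{a\sim q}Q_h^\star(x,a)+\alpha\,\mathrm{KL}(q\,\|\,\pi_0(\cdot\mid x))\big\}.$$

Then $f^\star=\mathbb E V_1^\star(x_1)$ is the least loss of any policy whose action distributions lie in $\mathcal U$. The *one-step regret* $\ell_h(x,\theta_h)\ge0$ is the expression in braces at $q=\pi_{\theta_h}(\cdot\mid x)$, minus $V^\star_h(x)$. Telescoping gives

$$f(\theta)-f^\star=\mathbb E_\theta\sum_{h=1}^H\ell_h(x_h,\theta_h).\tag{1}$$

Throughout, we assume that the minima are attained and that the expectations are finite and may be differentiated twice under the integral sign. Running times are in real arithmetic and assume that actions, scores and likelihood ratios can be computed efficiently.

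## 3 Global Optimality of Variational Policy Search

Our first assumption concerns one decision at a time, with optimal play afterwards. Given a reference point $\theta^\circ\in\mathcal B$, write

$$v_h=\theta_h-\theta_h^\circ,\qquad e_h^2=\mathbb E_\theta\langle v_h,\psi_h\rangle^2 .$$

Thus $e_h$ is the distance to $\theta_h^\circ$ in the Fisher norm of the current policy.

**Assumption 1.** There are constants $0<\mu\le L$ and $\zeta\ge0$ such that, for all $\theta\in\mathcal B$ and all $h$:

1. $\mathbb E_\theta\langle\nabla_{\theta_h}\ell_h(x_h,\theta_h),v_h\rangle\ge\mu e_h^2-\zeta$;
2. $\big(\mathbb E_\theta\,\ell_h(x_h,\theta_h)^2\big)^{1/2}\le Le_h^2+\zeta$.

We write $\kappa=L/\mu$.

The first condition is curvature of the one-step regret. The second says that the regret is at most quadratic and is not concentrated on rare states. The constant $\zeta$ measures misspecification, and $\zeta=0$ makes $\theta^\circ$ optimal. Section 5 verifies both conditions in standard models.

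Define the *slope* of a policy by

$$s(\theta)=\max\Big\{0,\ \max_h\,\langle\nabla_{\theta_h}f(\theta),\theta_h-\theta_h^\circ\rangle\Big\}.$$

**Theorem 1.** *Under Assumption 1, let $s_0=\mu/(16\kappa^2H^2)$. Every $\theta\in\mathcal B$ with $s(\theta)+\zeta\le s_0$ satisfies*

$$f(\theta)-f^\star\ \le\ \sum_{h=1}^H(Le_h^2+\zeta)\ \le\ 4\kappa H\,\big(s(\theta)+\zeta\big).$$

The reason is that mistakes at later steps bias the gradient at an earlier step only through their regret, which is quadratic in their size. Errors are therefore squared as they travel backwards, and they do not grow exponentially with $H$.

The slope uses the gradient only along $\theta_h$ and $\theta_h^\circ$. Hence the theorem also applies to a search confined to any subspace that contains the $\theta_h^\circ$.

## 4 Scalable Multitask Reinforcement Learning

Tasks are now drawn independently from a distribution. They have the same features and prior, while their dynamics and rewards may be unrelated. Let $\mathcal S\subset\mathbb R^d$ be an unknown subspace of dimension $k$. We call a task *matched* if it satisfies Assumption 1, with constants common to all tasks, at a point $\theta^\circ$ whose blocks all lie in $\mathcal S$. The model of [1] is the case in which $\theta^\circ_h$ does not depend on $h$.

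All tasks, matched or not, are subject to the following bounds.

**Assumption 2.** For all $\theta\in\mathcal B$, all $h$ and all unit vectors $u$,

$$\mathbb E_\theta\langle u,\psi_h\rangle^4\le1,\qquad \mathbb E_\theta\,c_\theta(\tau)^4\le\nu^4 .$$

The first bound fixes the scale of the features. It restricts one direction at a time, so $\|\psi_h\|^2$ may be of order $d$. Each trajectory gives the usual gradient estimate $\hat g_h=c_\theta(\tau)\psi_h$.

### 4.1 Residual-Based Growth of the Shared Basis

Let $\mathcal V$ be the span of the current basis and $P_{\mathcal V}$ the orthogonal projector onto it. A task can find an approximately stationary policy within $\mathcal V$ at a cost proportional to $\dim\mathcal V$. If that policy is poor, Theorem 1 forces one of the *residuals*

$$\rho_h=(I-P_{\mathcal V})\nabla_{\theta_h}f(\theta)$$

to correlate with $\theta_h^\circ$.

No task has enough data to estimate its own residuals. The tasks can, however, jointly estimate $G=\mathbb E\sum_h\rho_h\rho_h^\top$. Once the leading eigenvectors of $G$ are removed, what remains is small on every $k$-dimensional subspace. The correlation must therefore come from the leading eigenvectors, and adding them moves $\mathcal V$ closer to $\mathcal S$.

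### 4.2 Solution Methodology

The algorithm starts from $\mathcal V=\{0\}$ and works in rounds. In each round, a batch of new tasks runs projected policy gradient within $\mathcal V$, a routine we call Search. Each task then estimates its residuals twice, independently, and reports a matrix of rank at most $2H$. The leading eigenvectors of the sum of the reports are added to $\mathcal V$.

This sum is the only exchange between tasks in a round, and any connected network can compute it along a spanning tree. Appendix A gives the details.

Below, $\mathsf P$ denotes a polynomial in $H,B,\nu,\alpha,\kappa$ and $1/\mu$. In part (a) it may also depend on $1/\gamma$. It never depends on $d$ or $k$.

**Theorem 2.** *Let Assumption 2 hold and let $0<\epsilon<1$. Given $k$ and the constants, Algorithm 1 runs in polynomial time and returns a shared basis. Let $\theta$ be the policy that Search finds in this basis for a new task.*

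**(a) Parametric rate.** *Suppose every task is matched with $\zeta=0$, and $e_h^2\ge\gamma\|v_h\|^2$ throughout $\mathcal B$ for some $\gamma>0$. Then the basis has at most $k$ columns and*

$$\mathbb E\,[f(\theta)-f^\star]\le\epsilon .$$

*The algorithm uses at most $\mathsf P\log(2/\epsilon)$ rounds and $\mathsf P\,(d+k/\epsilon)\log(2d)\log(2/\epsilon)$ tasks. Each task, including the new one, supplies at most $\mathsf P\,(k/\epsilon)\log^2(2/\epsilon)$ trajectories.*

**(b) General case.** *With no lower bound on the Fisher information, any $\zeta\ge0$, and any fraction of unmatched tasks,*

$$\mathbb E\big[(f(\theta)-f^\star)\,\mathbf 1\{\text{the task is matched}\}\big]\le\epsilon+\Lambda\zeta,\qquad \Lambda=4\kappa H+2\nu/s_0 .$$

*The basis has at most $\mathsf P\,k/\epsilon^4$ columns. The algorithm uses at most $\mathsf P\,d\log(2d)/\epsilon^4$ tasks, and each task supplies at most $\mathsf P\,k/\epsilon^8$ trajectories.*

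The order $k/\epsilon$ in (a) is that of least squares in a *known* $k$-dimensional subspace. Least squares without sharing needs order $d/\epsilon$ samples.

If $\theta^\circ_h$ does not depend on $h$, averaging the returned blocks over $h$ preserves the guarantee in (a). The result then has exactly the form $\Theta_{\rm sh}\tilde\theta_t$ used in [1].

## 5 Examples & Results

For Gaussian policies, Assumption 1 reduces to curvature in the action and bounded kurtosis of the features.

**Proposition 3.** *Let $\pi_{\theta_h}=\mathcal N(\Phi_h(x)\theta_h,I)$, let $\pi_0=\mathcal N(0,I)$, and let $\mathcal U$ be the unit-covariance Gaussians. Suppose that*

$$q_h(x,u)=\mathbb E_{\xi\sim\mathcal N(0,I)}Q_h^\star(x,u+\xi)+\tfrac\alpha2\|u\|^2$$

*has Hessian in $u$ between $\lambda_1I\succ0$ and $\lambda_2I$, with minimiser $u_h^\star(x)$. Suppose also that, for all $\theta\in\mathcal B$ and $w\in\mathbb R^d$,*

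$$(\mathbb E_\theta\|\Phi_hw\|^4)^{1/2}\le C_4\,\mathbb E_\theta\|\Phi_hw\|^2,\qquad(\mathbb E_\theta\|\Phi_h\theta_h^\circ-u_h^\star\|^4)^{1/2}\le\zeta_0,$$

*where $C_4\ge1$. Then Assumption 1 holds with $\mu=\lambda_1/2$, $L=C_4\lambda_2$ and $\zeta=\lambda_2\zeta_0$.*

**Linear-Quadratic Control:** Take linear dynamics, Gaussian noise and initial state, and convex quadratic costs that are positive definite in the action. Then $q_h$ is quadratic and the optimal mean is linear in the state, so $\zeta_0=0$ when $\mathcal B$ contains the optimal gains. States are Gaussian under every linear policy, so $C_4=\sqrt3$. Theorem 1 thus holds with no lower bound on the state covariance.

For Theorem 2, Assumption 2 is a stability requirement. Its constants can be exponential in $H$ if $\mathcal B$ contains destabilising gains.

**Nonlinear Dynamics with Additive Noise:** Take scalar actions, $\Phi_h(x)=x^\top$, and $x_{h+1}=F_h(x_h,a_h)+w_h$. Here $x_1$ and the $w_h$ are independent standard Gaussians, and $F_h$ is any map with $\|F_h\|\le R$. Under every policy and for every unit $u$,

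$$\mathbb E\langle u,x_h\rangle^2\ge1,\qquad(\mathbb E\langle u,x_h\rangle^4)^{1/4}\le R+2 .$$

Hence $C_4\le(R+2)^2$. Dividing the features by $2(R+2)$ gives the score bound of Assumption 2, with $\gamma=1/(4(R+2)^2)$. None of these constants depends on $d$.

**Normalised Rewards:** With $\alpha=1$ and $r_h\in[0,1/H]$, the curvature in Proposition 3 is automatic for any dynamics. Indeed, $Q^\star_h$ takes values in $[-1,0]$. Gaussian smoothing therefore contributes at most $\frac12\mathbb E|\xi_1^2-1|<\frac12$ to any second directional derivative, so $\lambda_1=\frac12$ and $\lambda_2=\frac32$ are valid.

**Exact Posteriors:** Let $\alpha>0$ and let $\mathcal U$ contain all distributions. Suppose that the optimal policy, which is proportional to $\pi_0e^{-Q_h^\star/\alpha}$, equals $\pi_{\theta_h^\circ}$. Then $\ell_h=\alpha\,\mathrm{KL}(\pi_{\theta_h}\|\pi_{\theta_h^\circ})$, whose derivative along $v_h$ is $\alpha\operatorname{Var}_{\pi_{\theta_h}}\langle v_h,\phi_h\rangle$. The first condition of Assumption 1 then holds with $\mu=\alpha$ and $\zeta=0$, in any exponential family and at any temperature.

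## 6 Conclusions & Future Work

Under one-step curvature and moment conditions, sharing only the optimal policy parameters is enough for globally near-optimal multitask RL at a per-task cost independent of $d$. The polynomial factors are not optimised, and the convergence over rounds in Theorem 2(a) is linear rather than quadratic. Natural next steps are discounted problems with stationary policies, and moment bounds imposed only on a sublevel set of the loss.

## A Algorithmic Details

Put $\beta=2H\nu+\alpha$. Let $\Pi_{\mathcal V}$ be the Euclidean projection onto $\mathcal B\cap\mathcal V^H$, which acts on each block separately. The map $\operatorname{clip}$ truncates the eigenvalues of a symmetric matrix to $[-1,1]$.

**Search($\mathcal V$).** Start at $\theta^0=0$. For $0\le i<N_0$, average $\hat g$ over $n$ trajectories of $\theta^i$ and set

$$\theta^{i+1}=\Pi_{\mathcal V}\big(\theta^i-\hat g/(2\beta)\big).$$

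Return $\theta^i$, $0\le i<N_0$, with probability proportional to $(1+\omega)^i$.

**Algorithm 1.** Set $\mathcal V_1=\{0\}$. For $j=1,\dots,N$:

1. Each of $b$ new tasks computes $\theta=\text{Search}(\mathcal V_j)$.
2. From two further batches of $n$ trajectories of $\theta$, each task forms two $d\times H$ matrices $\hat R,\hat R'$. Their columns are the batch averages of $(I-P_{\mathcal V_j})\hat g_h$.
3. Each task reports $Y=\operatorname{clip}(\eta A)$, where $A=\frac12(\hat R\hat R'^\top+\hat R'\hat R^\top)$.
4. Let $\mathcal V_{j+1}$ be spanned by $\mathcal V_j$ and the top $\min\{J,d\}$ eigenvectors of the sum of the reports.

*Output in case (a).* Run $\text{Search}(\mathcal V_N)$ on $b'$ new tasks, and form $\hat C=\frac1{b'}\sum_t\sum_h\theta_{t,h}\theta_{t,h}^\top$. Return its top $k$ eigenvectors, omitting any with eigenvalue zero.

*Output in case (b).* Return a basis of $\mathcal V_j$ for a uniformly random $j\le N$.

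**Parameters.** Section C.5 chooses $N$, $J\ge k$, $\omega$, $b'$ and a tolerance $\epsilon_0$. The others are

$$K=NJ,\qquad n=\Big\lceil\frac{6HK\nu^2}{\epsilon_0}\Big\rceil,\qquad\sigma^2=\frac{H\nu^2}{n},\qquad\eta=\frac{2}{5(\nu^2+\sigma^2d)},$$

$$b=\big\lceil15\,(d+k\nu^2/\epsilon_0)\log(2d)\big\rceil .$$

Finally, $N_0$ is the least positive integer with $W:=\sum_{i<N_0}(1+\omega)^i\ge16\beta\nu/\epsilon_0$.

## B Additional Examples

Both examples have zero reward and policies $\mathcal N(\theta_hx_h,1)$, so $\theta^\circ=0$ and $f^\star=0$. We take $B=5$.

**Separate parameters per step are needed in Theorem 1.** Let $H=2$, $\alpha=2$, $x_1=1$ and $x_2=a_1-5$. Assumption 1 holds with $\zeta=0$, and

$$f=\theta_1^2+\theta_2^2\big(1+(\theta_1-5)^2\big).$$

On the line $\theta_1=\theta_2=t$, the derivative is $2t(t-3)(2t-9)$. The tied problem therefore has a suboptimal local minimum at $t=9/2$.

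**The second condition of Assumption 1 is needed.** Let $\alpha=1$ and $x_1=1$. Let $x_{h+1}=1$ if $x_h=1$ and $a_h\le\sqrt{2\pi}$, and let $x_{h+1}=0$ otherwise. The first condition holds with $\mu=1$ and $\zeta=0$.

Take $\theta_h=\sqrt{2\pi}$ for $h<H$ and $\theta_H=2\sqrt\pi$. The cost-to-go from state $1$ is then $2\pi$ at every step. For $h<H$, the derivative in $\theta_h$ is proportional to $\theta_h-2\pi/\sqrt{2\pi}=0$. Thus $f(\theta)-f^\star=2\pi$, while $s(\theta)=4\pi\,2^{1-H}$ is exponentially small.

## C Theoretical Guarantees

### C.1 Single-Task Landscape

**Proof of Theorem 1.** Put $w=s(\theta)+\zeta$ and $Z_h=\langle v_h,\psi_h\rangle$. Define $D_h=\sum_{j\ge h}(Le_j^2+\zeta)$, with $D_{H+1}=0$.

The law of $x_j$ depends on $\theta_h$ only for $j>h$. Differentiating (1) therefore gives

$$\langle\nabla_{\theta_h}f,v_h\rangle=\mathbb E_\theta\langle\nabla_{\theta_h}\ell_h,v_h\rangle+\mathbb E_\theta\Big[Z_h\sum_{j>h}\ell_j\Big].$$

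By Assumption 1, Cauchy–Schwarz and the triangle inequality in $L^2$,

$$w\ \ge\ \mu e_h^2-e_hD_{h+1}\ \ge\ \frac\mu2e_h^2-\frac{D_{h+1}^2}{2\mu}.$$

Since $\zeta\le\kappa w$, it follows that

$$D_h\le D_{h+1}+3\kappa w+\kappa D_{h+1}^2/\mu .$$

If $D_{h+1}\le4\kappa Hw$, then $w\le s_0$ gives $D_{h+1}^2/\mu\le w$, and so $D_h\le D_{h+1}+4\kappa w$. Backward induction yields $D_h\le4\kappa(H-h+1)w$. Finally, $f(\theta)-f^\star\le D_1$ by (1) and the second condition. ∎

**Proof of Proposition 3.** Put $\delta=\Phi_hv_h$ and $\Delta=\Phi_h\theta_h^\circ-u_h^\star$, so that $e_h^2=\mathbb E_\theta\|\delta\|^2$. Let $\bar H$ be the average Hessian of $q_h$ on the segment from $u_h^\star$ to $\Phi_h\theta_h$. Then

$$\langle\nabla_{\theta_h}\ell_h,v_h\rangle=\delta^\top\bar H(\delta+\Delta)\ge\tfrac{\lambda_1}2\|\delta\|^2-\tfrac{\lambda_2}2\|\Delta\|^2,$$

$$\ell_h\le\tfrac{\lambda_2}{2}\|\delta+\Delta\|^2\le\lambda_2(\|\delta\|^2+\|\Delta\|^2).$$

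Take the expectation of the first line and the $L^2$ norm of the second. ∎

**Lemma 1.** *Under Assumption 2, the following hold on $\mathcal B$:*

- *$|f|\le\nu$ and $\|\nabla f\|\le\nu$;*
- *$\nabla f$ is $\beta$-Lipschitz;*
- *$\hat g_h$ is an unbiased estimate of $\nabla_{\theta_h}f$, with $\mathbb E\,\hat g_h\hat g_h^\top\preceq\nu^2I$.*

**Proof.** The bound on $|f|$ is immediate. For a direction $u=(u_h)$, put $Z_h=\langle u_h,\psi_h\rangle$ and $Z=\sum_hZ_h$. The first two derivatives of $f$ along $u$ are

$$\mathbb E_\theta[c_\theta Z]\qquad\text{and}\qquad\mathbb E_\theta\Big[c_\theta\Big(Z^2-\sum_h\mathbb E[Z_h^2\mid x_h]\Big)\Big]+\alpha\,\mathbb E_\theta Z^2 .$$

The $Z_h$ are martingale differences with $\|Z_h\|_{L^4}\le\|u_h\|$. Hence $\mathbb E Z^2\le\|u\|^2$ and $\|Z\|_{L^4}^2\le H\|u\|^2$.

By Cauchy–Schwarz, the two derivatives are at most $\nu\|u\|$ and $((H+1)\nu+\alpha)\|u\|^2$ in absolute value. The first formula gives unbiasedness, and Cauchy–Schwarz gives the bound on $\mathbb E\,\hat g_h\hat g_h^\top$. ∎

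**Lemma 2.** *Under Assumptions 1 and 2, every $\theta\in\mathcal B$ satisfies*

$$f(\theta)-f^\star\le\Lambda\,(s(\theta)+\zeta).$$

*If also $\zeta=0$ and $e_h^2\ge\gamma\|v_h\|^2$ for all $h$, then*

$$\|v\|^2\le\Lambda's(\theta),\qquad\|\nabla f(\theta)\|\le\beta\|v\|,\qquad f(\theta)-f^\star\le\tfrac\beta2\|v\|^2,$$

*where $\Lambda'=4H/(\mu\gamma)+4HB^2/s_0$.*

**Proof.** If $s(\theta)+\zeta\le s_0$, the first two bounds follow from Theorem 1. Otherwise they follow from $\|v\|^2\le4HB^2$ and

$$f(\theta)-f^\star\le2\nu+f(\theta^\circ)-f^\star\le2\nu+H\zeta .$$

When $\zeta=0$, the point $\theta^\circ$ minimises $f$ over all parameters, so $\nabla f(\theta^\circ)=0$. Smoothness gives the last two bounds. ∎

### C.2 Search within a Subspace

Fix $\mathcal V$ with $\dim\mathcal V\le K$. For $\theta\in\mathcal B\cap\mathcal V^H$, write

$$g=\nabla f(\theta),\qquad\theta^+=\Pi_{\mathcal V}(\theta-g/(2\beta)),\qquad\mathcal G=2\beta(\theta-\theta^+).$$

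The next lemma is a weighted form of the standard analysis in [19].

**Lemma 3.** *The output of Search satisfies*

$$\mathbb E\|\mathcal G\|^2\le8\beta\omega\,\mathbb E\big[f(\theta)-\min_{\mathcal B}f\big]+2\epsilon_0 .$$

**Proof.** In step $i$, let $\hat{\mathcal G}=2\beta(\theta^i-\theta^{i+1})$, and let $\varepsilon$ be the projection of $\hat g-g$ onto $\mathcal V^H$. By Lemma 1, $\mathbb E\|\varepsilon\|^2\le HK\nu^2/n\le\epsilon_0/6$.

The projection $\Pi_{\mathcal V}$ satisfies

$$\|\hat{\mathcal G}-\mathcal G\|\le\|\varepsilon\|,\qquad\langle\hat g,\theta^{i+1}-\theta^i\rangle\le-\|\hat{\mathcal G}\|^2/(2\beta).$$

Together with smoothness, these give

$$f(\theta^{i+1})-f(\theta^i)\le-\frac{\|\hat{\mathcal G}\|^2}{4\beta}+\frac{\|\varepsilon\|^2}{2\beta}\le-\frac{\|\mathcal G\|^2}{8\beta}+\frac{3\|\varepsilon\|^2}{4\beta}.$$

Put $\Delta_i=\mathbb Ef(\theta^i)-\min_{\mathcal B}f\in[0,2\nu]$. Then $\mathbb E\|\mathcal G(\theta^i)\|^2\le8\beta(\Delta_i-\Delta_{i+1})+\epsilon_0$. Summation by parts gives

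$$\sum_{i<N_0}(1+\omega)^i(\Delta_i-\Delta_{i+1})\le2\nu+\omega\sum_{i<N_0}(1+\omega)^i\Delta_i .$$

Divide by $W$ and use $16\beta\nu/W\le\epsilon_0$. ∎

**Lemma 4.** *For a matched task and $\theta\in\mathcal B\cap\mathcal V^H$,*

$$s(\theta)\le\|\mathcal G\|\Big(\|v\|+\frac{\|g\|}{2\beta}\Big)+\max_h|\langle\rho_h,\theta_h^\circ\rangle| .$$

**Proof.** The point $\theta_h'=P_{\mathcal V}\theta_h^\circ$ is feasible for block $h$, so $\langle g_h-\mathcal G_h,\theta_h^+-\theta_h'\rangle\le0$. Therefore

$$\langle g_h,\theta_h-\theta_h'\rangle\le\frac{\langle g_h,\mathcal G_h\rangle}{2\beta}+\langle\mathcal G_h,\theta_h^+-\theta_h'\rangle\le\|\mathcal G_h\|\Big(\frac{\|g_h\|}{2\beta}+\|\theta_h-\theta_h'\|\Big).$$

It remains to note that $\|\theta_h-\theta_h'\|\le\|v_h\|$ and $\langle g_h,\theta_h'-\theta_h^\circ\rangle=-\langle\rho_h,\theta_h^\circ\rangle$. ∎

### C.3 Aggregation of the Residuals

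We use the following consequence of Lieb's theorem [20, Lemma 3.4]. For independent bounded random symmetric matrices $Y_t$ and a fixed symmetric matrix $S$,

$$\mathbb E\operatorname{tr}\exp\Big(S+\sum_tY_t\Big)\le\operatorname{tr}\exp\Big(S+\sum_t\log\mathbb Ee^{Y_t}\Big).\tag{2}$$

Fix $\mathcal V$, and let $\mathcal V'$ be the result of one round started from it. Let $G=\mathbb E\sum_h\rho_h\rho_h^\top$, where the expectation is over a new task and its run of Search.

**Lemma 5.** *Let $\chi=\|(I-P_{\mathcal V'})G(I-P_{\mathcal V'})\|$. Then*

$$k\,\mathbb E\chi\le3k\operatorname{tr}(G)/J+\epsilon_0 .$$

**Proof.** If $J\ge d$, then $\chi=0$. Assume $J<d$.

Given the task and $\theta$, the matrices $\hat R,\hat R'$ are independent with mean $R=[\rho_1,\dots,\rho_H]$. By Lemma 1,

$$\mathbb E\hat R\hat R^\top\preceq RR^\top+\sigma^2I,\qquad\mathbb E\|\hat R\|_F^2\le\nu^2+\sigma^2d .$$

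Also,

$$A^2\preceq\tfrac12\big(\|\hat R'\|_F^2\,\hat R\hat R^\top+\|\hat R\|_F^2\,\hat R'\hat R'^\top\big).$$

Hence $\mathbb EA=G$ and $\mathbb EA^2\preceq(\nu^2+\sigma^2d)(G+\sigma^2I)$.We have $|\operatorname{clip}(z)-z|\le z^2/4$ for all real $z$, and $e^z\le1+z+z^2$ for $|z|\le1$. By the choice of $\eta$,

$$\log\mathbb Ee^{\pm Y}\preceq\mathbb Ee^{\pm Y}-I\preceq\pm\eta G+\tfrac54\eta^2\,\mathbb EA^2\preceq\pm\eta G+\tfrac\eta2(G+\sigma^2I).$$

Put $\hat G=\sum_tY_t/(b\eta)$ and

$$\delta=\max_\pm\lambda_{\max}\big(\pm(\hat G-G)-G/2\big).$$

Inequality (2) gives $\mathbb E\exp(b\eta(\delta-\sigma^2/2))\le2d$. By Jensen's inequality,

$$\mathbb E\delta\le\frac{\sigma^2}2+\frac{\log(2d)}{b\eta}.$$

Since $\sigma^2\le\epsilon_0/(6k)$, the choice of $b$ yields $4k\,\mathbb E\delta\le\epsilon_0/3+2\epsilon_0/3=\epsilon_0$.

By the definition of $\delta$, we have $\frac12G-\delta I\preceq\hat G\preceq\frac32G+\delta I$. A unit vector $u\perp\mathcal V'$ is orthogonal to the top $J$ eigenvectors of $\hat G$. Therefore

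$$u^\top Gu\le2\lambda_{J+1}(\hat G)+2\delta\le3\lambda_{J+1}(G)+4\delta\le3\operatorname{tr}(G)/J+4\delta .$$

Maximise over $u$ and take expectations. ∎

### C.4 Progress in One Round

For an unmatched task, set $\theta^\circ=0$, $v=0$ and $s=0$ by convention. Define the potential

$$\Psi(\mathcal V)=\mathbb E\sum_h\|(I-P_{\mathcal V})\theta_h^\circ\|^2\le HB^2 .$$

**Lemma 6.** *Fix $\mathcal V$ with $\dim\mathcal V\le K$, and run Search($\mathcal V$) on a new task. Let $y\ge\max\{\mathbb E\|v\|^2,\ \mathbb E\|g\|^2/\beta^2\}$ and $\bar\Delta=\mathbb E[f(\theta)-\min_{\mathcal B}f]$. Then $\Psi(\mathcal V)\le y$, and*

$$(\mathbb Es)^2\le3y\Big[18\beta\omega\bar\Delta+\beta^2\big(\Psi(\mathcal V)-\mathbb E\Psi(\mathcal V')\big)+\frac{3k\beta^2y}{J}+6\epsilon_0\Big].\tag{3}$$

**Proof.** The first claim holds because each $\theta_h$ lies in $\mathcal V$.

For the second, condition on $\mathcal V'$, which is independent of the new task. Since $\rho_h\perp\mathcal V$,

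$$\langle\rho_h,\theta_h^\circ\rangle=\langle\rho_h,(P_{\mathcal V'}-P_{\mathcal V})\theta_h^\circ\rangle+\langle\rho_h,(I-P_{\mathcal V'})\theta_h^\circ\rangle .$$

The last vector lies in $\mathcal S'=(I-P_{\mathcal V'})\mathcal S$. This subspace is orthogonal to $\mathcal V'$ and has dimension at most $k$, so

$$\mathbb E\sum_h\|P_{\mathcal S'}\rho_h\|^2=\operatorname{tr}(P_{\mathcal S'}G)\le k\chi .$$

We also have $\operatorname{tr}G\le\beta^2y$ and $\Psi(\mathcal V')\le y$. Lemma 4 and Cauchy–Schwarz now give

$$\mathbb Es\le\tfrac32\sqrt{y\,\mathbb E\|\mathcal G\|^2}+\beta\sqrt{y\,(\Psi(\mathcal V)-\Psi(\mathcal V'))}+\sqrt{yk\chi}.$$

Square this, average over $\mathcal V'$, and apply Lemmas 3 and 5. ∎

### C.5 Proof of the Main Theorem

**Part (a).** Put $M=\lceil(\Lambda'\beta)^2\rceil$ and $\epsilon_1=\epsilon/(240\beta M^2)$. Choose

$$\omega=\frac1{108M},\qquad J=36Mk,\qquad\epsilon_0=\frac{\epsilon_1}{36\Lambda'^2},$$

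$$N=1+\Big\lceil6M\log\Big(1+\frac{HB^2}{\epsilon_1}\Big)\Big\rceil,\qquad b'=\Big\lceil\frac{4KHB^2\log(2d)}{\epsilon_1}\Big\rceil .$$

*Convergence of the basis.* Let $y=y(\mathcal V)=\mathbb E\|v\|^2$ for the output of Search($\mathcal V$). By Lemma 2, this $y$ is admissible in Lemma 6, with $\bar\Delta\le\beta y/2$ and $y\le\Lambda'\mathbb Es$. Substituting into (3) gives

$$y\le\frac y4+3M\big(\Psi(\mathcal V)-\mathbb E\Psi(\mathcal V')\big)+\frac y4+\frac{\epsilon_1}2 .$$

Hence, for every $\mathcal V$ of dimension at most $K$,

$$\Psi(\mathcal V)\le y(\mathcal V)\le6M\big(\Psi(\mathcal V)-\mathbb E\Psi(\mathcal V')\big)+\epsilon_1 .\tag{4}$$

It follows that

$$\mathbb E\Psi(\mathcal V_{j+1})\le\Big(1-\frac1{6M}\Big)\mathbb E\Psi(\mathcal V_j)+\frac{\epsilon_1}{6M}.$$

By the choice of $N$, $\mathbb E\Psi(\mathcal V_N)\le2\epsilon_1$. Using (4) again, $\mathbb Ey(\mathcal V_N)\le13M\epsilon_1$.

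*Reduction to $k$ columns.* Condition on $\mathcal V_N$ and put $C=\mathbb E\hat C$. Let $\hat{\mathcal S}\subseteq\mathcal V_N$ be the span of the output, with projector $\hat P$.

Each matrix $\sum_h\theta_{t,h}\theta_{t,h}^\top$ lies between $0$ and $HB^2I$, and $e^{-z}\le1-z/2$ on $[0,1]$. So (2) gives

$$\mathbb E\operatorname{tr}\exp\Big(\frac{b'}{HB^2}\big(C/2-\hat C\big)\Big)\le d .$$

Consequently, $\delta'=\max\{0,\lambda_{\max}(C/2-\hat C)\}$ has mean at most $HB^2\log(2d)/b'$.

Both $C$ and $\hat C$ are supported on $\mathcal V_N$, and $\hat P$ is a best projector of rank at most $k$ for $\hat C$. Therefore

$$\operatorname{tr}((I-\hat P)C)\le2\operatorname{tr}((I-\hat P)\hat C)+2K\delta'\le2\operatorname{tr}((I-P_{\mathcal S})\hat C)+2K\delta' .$$

The right side has mean at most $2y(\mathcal V_N)+\epsilon_1/2$. By the triangle inequality,

$$\Psi(\hat{\mathcal S})\le2\operatorname{tr}((I-\hat P)C)+2y(\mathcal V_N).$$

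Thus $\mathbb E\Psi(\hat{\mathcal S})\le6\,\mathbb Ey(\mathcal V_N)+\epsilon_1\le79M\epsilon_1$.

*Final error.* Applying (4) to $\hat{\mathcal S}$ gives $\mathbb Ey(\hat{\mathcal S})\le475M^2\epsilon_1$. By Lemma 2,

$$\mathbb E[f(\theta)-f^\star]\le\tfrac\beta2\cdot475M^2\epsilon_1\le\epsilon .$$

If $\theta_h^\circ$ does not depend on $h$, averaging the blocks of $\theta$ stays in $\mathcal B\cap\hat{\mathcal S}^H$ and does not increase $\|v\|$. The same bound then holds for the averaged policy.

*Cost.* Both $N$ and $N_0$ are at most $\mathsf P\log(2/\epsilon)$, and both $1/\epsilon_0$ and $1/\epsilon_1$ are at most $\mathsf P/\epsilon$. There are $Nb+b'$ tasks, each supplying at most $(N_0+2)n$ trajectories. These are the stated bounds.

**Part (b).** Put $y=4HB^2$. This is admissible in Lemma 6, because $\|v\|^2\le y$ and $\|g\|\le\nu\le\beta$. Choose

$$\omega=0,\qquad N=\big\lceil18(\Lambda\beta y/\epsilon)^2\big\rceil,\qquad J=kN,\qquad\epsilon_0=\frac{\epsilon^2}{54\Lambda^2y}.$$

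Average (3) over the rounds. The decreases of $\Psi$ sum to at most $y$. By Jensen's inequality, the slope in a uniformly random round satisfies

$$(\mathbb Es)^2\le\frac{12\beta^2y^2}N+18y\epsilon_0\le\frac{\epsilon^2}{\Lambda^2}.$$

Lemma 2 now gives the stated error. The resource bounds follow from $K=kN^2$, from $k\le d$, and from the fact that $N$, $N_0$ and $1/\epsilon_0$ are at most $\mathsf P/\epsilon^2$.

In both parts the computation consists of polynomially many gradient estimates, projections and symmetric eigendecompositions. ∎
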